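# SPURIOUS LOCAL MINIMIZERS OF THE REGULARIZED PERIMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz's regularized perimeter $\mathrm{Per}_\varepsilon$ is built from a polyharmonic filter of order $m$ and converges to the perimeter on smooth sets. We show that, in the plane and for every sufficiently large $m$, this consistency does not extend to local minimizers. Although no disc is stationary, $\mathrm{Per}_\varepsilon$ has a local minimizer made of two nearly circular components of size $\varepsilon$, with no constraint and no forcing. These pairs can be assembled into clusters. It follows that every compactly supported finite nonnegative measure is a limit of energy densities of local minimizers, and that a bounded domain contains at least $\exp(c(\varepsilon\log\varepsilon)^{-2})$ noncongruent local minimizers. Some restriction on the order is necessary: for $m=1$, no planar set of finite positive measure is a local minimizer. The threshold on $m$ is not explicit.

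**1. Introduction.** The perimeter has no topological derivative of the same order as the usual shape functionals. Amstutz [2] therefore proposed to replace it by the following quantity. Let $u$ be the characteristic function of a set $\Omega\subset\mathbb R^2$ of finite measure, let $m\in\mathbb N^\star$, and let $u_\varepsilon\in H^m(\mathbb R^2)$ solve
$$\varepsilon^{2m}(-\Delta)^mu_\varepsilon+u_\varepsilon=u .$$
The energy density and the regularized perimeter are
$$e_\varepsilon(\Omega)=\frac{(u-u_\varepsilon)^2}{\kappa_m\varepsilon},\qquad \mathrm{Per}_\varepsilon(\Omega)=\int_{\mathbb R^2}e_\varepsilon(\Omega)\,dx,\qquad \kappa_m=\frac1\pi\int_0^\infty\frac{t^{4m-2}}{(1+t^{2m})^2}\,dt .$$
Theorem 1.1 of [2] shows that $\mathrm{Per}_\varepsilon(\Omega)\to\mathrm{Per}(\Omega)$ for every $m$ and every bounded $\mathcal C^2$ domain. We also allow $m=\infty$. In that case $u_\varepsilon$ is the truncation of $u$ to the frequencies $|\xi|\le1/\varepsilon$, and $\kappa_\infty=1/\pi$. The convergence then follows from [6, Corollary 1.3].

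The algorithm of [2] solves a local optimality condition. It is therefore natural to ask whether the consistency can be upgraded to a statement about local minimizers. We examine this question for the simplest objective,
$$\mathcal J_\varepsilon(\Omega)=w|\Omega|+\alpha\,\mathrm{Per}_\varepsilon(\Omega),\qquad w\in\mathbb R,\quad\alpha>0 .\tag{1.1}$$
A set $\Omega$ is called a *local minimizer* if $\mathcal J_\varepsilon(\Omega')\ge\mathcal J_\varepsilon(\Omega)$ for all measurable $\Omega'\subset\mathbb R^2$ with $|\Omega\triangle\Omega'|$ small enough. Topology changes are thus allowed, and the size of the neighborhood may depend on $\varepsilon$. For $w\ge0$, the exact functional $w|\Omega|+\alpha\mathrm{Per}(\Omega)$ has no local minimizer of finite positive measure and finite perimeter, since any contraction decreases it. The regularized functional can behave very differently.

THEOREM 1.1. *There exists $m_0$ such that the following holds in the plane for $m_0\le m\le\infty$. There are $c,\delta>0$ and a bounded open set $M$, with $\mathcal C^2$ boundary and two components, such that for all $\varepsilon>0$*
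$$\mathrm{Per}_\varepsilon(\Omega)\ge\mathrm{Per}_\varepsilon(\varepsilon M)+c\,\varepsilon^{-3}\Delta^2\qquad\text{whenever}\qquad\Delta:=\inf_g|\Omega\,\triangle\, g(\varepsilon M)|\le\delta\varepsilon^2 .$$
*The infimum is taken over rigid motions.*

These sets can be bound to one another in almost arbitrary patterns, which leads to our main result.

THEOREM 1.2. *Let $m_0\le m<\infty$, $w\in\mathbb R$, $\alpha>0$, and let $D\subset\mathbb R^2$ be a nonempty bounded connected open set.*

(i) *For every finite nonnegative Borel measure $\mu$ on $\overline D$ and all small $\varepsilon$, there are local minimizers $\Omega_\varepsilon\subset\subset D$ of $\mathcal J_\varepsilon$, with $\mathcal C^2$ boundary, such that*
$$|\Omega_\varepsilon|\to0,\qquad e_\varepsilon(\Omega_\varepsilon)\,dx\rightharpoonup\mu,\qquad\mathcal H^1|_{\partial\Omega_\varepsilon}\rightharpoonup\vartheta_m\,\mu\qquad\text{as }\varepsilon\to0 .$$
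*Here $\vartheta_m>0$ depends only on $m$, and the measures are tested against bounded continuous functions.*

(ii) *There is $c>0$ such that, for all small $\varepsilon$, $\mathcal J_\varepsilon$ has at least $\exp\big(c(\varepsilon\log\varepsilon)^{-2}\big)$ pairwise noncongruent local minimizers contained in $D$, each with $\mathrm{Per}_\varepsilon\ge c\,\varepsilon^{-1}(\log\varepsilon)^{-2}$.*

The limit in (i) may be a Dirac mass, a Cantor measure, or the area measure. Hence bounded energy and local minimality together put no restriction on it. The energy in (ii) is within a squared logarithm of the bound $|D|/(\kappa_m\varepsilon)$ satisfied by all subsets of $D$.

The analysis of [2] is specialized to $m=1$ from its section 3 on, for simplicity. The next result shows that this choice has real consequences.

PROPOSITION 1.3. *Let $m=1$, and let $\Omega\subset\mathbb R^2$ have finite positive measure. Then $s\mapsto\mathrm{Per}_\varepsilon(s\Omega)$ is strictly increasing. In particular, for $w\ge0$, $\Omega$ is not a local minimizer of $\mathcal J_\varepsilon$.*

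Let us compare these results with earlier work. $\Gamma$-convergence is known for related filter-based perimeters [3, 4, 5] and for a class of sign-changing convolution kernels [9]. It allows one to approximate isolated local minimizers of the limit [14], but it does not exclude other local minimizers. For the Modica–Mortola functional, Hutchinson and Tonegawa [12] proved that the energy of uniformly bounded critical points of bounded energy concentrates on an integral varifold. Theorem 1.2(i) rules out any analogue for filters of high order, even for local minimizers. Stable nonlocal interfaces with many components were recently constructed in [8], as sheets near a stable minimal surface.

The closest constructions that we know come from pattern formation. Our optimality condition is the stationary equation of Amari's neural field model [1]. Circular spots of that model have been studied through the same expansion in angular modes that we use [7, 16]. Here, however, the Fourier multiplier is radially decreasing and the threshold is balanced, and no disc is stationary when $m<\infty$ and $w=0$. The binding of localized states through oscillating tails is also a classical idea [11, 13, 18]. The new point is the existence of the elementary state. For $m=\infty$, a certain disc turns out to be an inflection point of the energy, and two distant copies of it turn each other into minima.

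Section 2 fixes the notation and describes discs. Theorem 1.1 is proved in section 3. Clusters are built in section 4, and Theorem 1.2 is deduced in section 5. Section 6 treats $m=1$. Computations with Bessel functions are deferred to Appendix A.

**2. The problem at unit scale.** We write $e_\theta=(\cos\theta,\sin\theta)$, and $\mathbf e$ for the first basis vector. The Fourier transform is unitary, and $J_k$ is the Bessel function of order $k$. The classical facts about Bessel and Hankel functions used below can be found in [17].

**2.1. Reformulation with a kernel.** Set
$$k_m(t)=1-\Big(\frac{t^{2m}}{1+t^{2m}}\Big)^2,\qquad k_\infty=\chi_{[0,1]},\qquad K_m(x)=\frac1{4\pi^2}\int_{\mathbb R^2}k_m(|\xi|)e^{i\langle x,\xi\rangle}d\xi .$$
For $m\ge4$, the kernel $K=K_m$ and its derivatives up to order five are continuous and vanish at infinity. By dominated convergence they tend uniformly, as $m\to\infty$, to those of
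$$K_\infty(x)=\frac{J_1(|x|)}{2\pi|x|}.$$
On $\mathcal U=L^1(\mathbb R^2;[0,1])$ we define
$$\mathcal E(u)=(1+\lambda)\int u-\int u\,(K*u),$$
and we identify sets with their characteristic functions. Parseval's equality gives
$$\mathcal J_\varepsilon(\varepsilon\Omega)=\frac{\alpha\varepsilon}{\kappa_m}\,\mathcal E(\Omega)\qquad\text{for}\qquad\lambda=\frac{\kappa_m\varepsilon w}{\alpha}.\tag{2.1}$$
The parameter $\lambda$ will always be small.

Set $\sigma=(1+\lambda)/2$ and $Tu=\chi_{\{K*u>\sigma\}}$. With $h=Tu-u$, we have
$$\mathcal E(u+th)=\mathcal E(u)-2t\int|K*u-\sigma|\,|h|-t^2\int h\,(K*h),\qquad0\le t\le1 .\tag{2.2}$$
This is the usual dissipation identity for thresholding schemes [10]. The last integral is nonnegative, and it is positive if $h\ne0$ and $m<\infty$. For finite $m$, every local minimizer in $\mathcal U$ therefore satisfies $u=Tu$. This equation is the sign condition on the topological derivative used in [2].

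**2.2. Discs for the sharp cutoff.** Let $m=\infty$ and $\lambda=0$. For the centered disc $B_r$ of radius $r$, write $K*\chi_{B_r}(x)=f_r(|x|)$ and $E(r)=\mathcal E(B_r)$. Define
$$\gamma_k(r)=\int_0^1t\big(J_1(rt)^2-J_k(rt)^2\big)\,dt .$$
Let $r_0$ and $s_1>r_0$ be the first positive zeros of $J_0$ and $J_1$, respectively.

LEMMA 2.1. *The following statements hold.*

(a) $1-2f_r(r)=J_0(r)^2$, $\ E'(r)=2\pi rJ_0(r)^2$, *and* $f_r'(r)=-r\int_0^1tJ_1(rt)^2dt$.

(b) $f_{r_0}(r_0)=1/2$, $\ f_{r_0}'<0$ *on* $]0,s_1]$, *and* $|f_{r_0}|<0.495$ *on* $[s_1,\infty[$.

(c) $\inf_{|k|\ge2}\gamma_k(r_0)>0$.

(d) $(J_k^2/\gamma_k)'(r_0)>0$ *for every even* $k\ge2$.

The proof is given in Appendix A. The lemma says that $B_{r_0}$ is stationary and resists changes of shape, but is an inflection point with respect to the radius.

For finite $m$, the multiplier $k_m$ is a superposition of sharp cutoffs. Hence (a) gives, for $\lambda=0$,
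$$\frac{d}{dr}\mathcal E(B_r)=2\pi r\int_0^\infty|k_m'(t)|\,J_0(rt)^2dt>0 .$$
No disc is then stationary.

**3. Construction of a stable pair.** For $u\in\mathcal U$ and a set $M$, let $\Delta_M(u)=\inf_g\|u-\chi_{gM}\|_{L^1}$, where $g$ ranges over orientation-preserving rigid motions. In view of (2.1), Theorem 1.1 is contained in the case $\lambda=0$ of the following result.

PROPOSITION 3.1. *There exist $m_0,\lambda_0,c_0,\delta_0>0$ and, for $m_0\le m\le\infty$ and $|\lambda|\le\lambda_0$, bounded open sets $M=M_{m,\lambda}$ with the following properties. Each $M$ has two components and a $\mathcal C^2$ boundary, and it is symmetric with respect to both axes. Its boundary depends continuously on $(1/m,\lambda)$ in the $\mathcal C^1$ sense. Moreover:*

(a) *the function $f=K*\chi_M$ satisfies $M=\{f>\sigma\}$ and $|f-\sigma|\ge c_0\min(1,\mathrm{dist}(\cdot,\partial M))$;*

(b) *$\mathcal E(u)\ge\mathcal E(M)+c_0\Delta_M(u)^2$ for all $u\in\mathcal U$ with $\Delta_M(u)\le\delta_0$;*

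(c) *the real function $A_\infty(\theta)=\int_{M_{\infty,0}}e^{i\langle x,e_\theta\rangle}dx$ has a positive nondegenerate local maximum at an angle whose sine and cosine both exceed $0.7$.*

The proof occupies the rest of this section. We take $m=\infty$ and $\lambda=0$ until subsection 3.4.

**3.1. Coordinates.** Let $Y$ be the space of real continuous $2\pi$-periodic functions $\eta=\sum\eta^{(k)}e^{ik\theta}$ whose coefficients of order $0$ and $\pm1$ vanish. We give it the supremum norm, and we denote by $\Pi$ the Fourier projection onto $Y$. For $r$ near $r_0$ and small $\eta\in Y$, set
$$B(r,\eta)=\{se_\theta:\ s\ge0,\ s^2<r^2+2\eta(\theta)\},\qquad F(r,\eta)=\mathcal E(B(r,\eta)).$$
For $z=(r_1,\eta_1,r_2,\eta_2,\ell)$ with $\ell$ large, set
$$M(z)=\Big(-\frac\ell2\mathbf e+B(r_1,\eta_1)\Big)\cup\Big(\frac\ell2\mathbf e-B(r_2,\eta_2)\Big).$$
Its energy is
$$\mathcal G(z)=F(r_1,\eta_1)+F(r_2,\eta_2)-2I(z),\qquad I(z)=\int_{B(r_1,\eta_1)}\int_{B(r_2,\eta_2)}K(\ell\mathbf e-x-y)\,dy\,dx .$$

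In the variables $(s^2/2,\theta)$, the unknowns $r_i^2/2+\eta_i$ appear only as upper limits of integration. Since $K\in\mathcal C^5$, differentiation under the integral sign gives three facts.

- The functional $\mathcal G$ is of class $\mathcal C^4$.
- Its $L^2$ gradient $\nabla_{\eta_i}\mathcal G$ is a $\mathcal C^3$ map with values in $Y$. It is obtained by applying $\Pi$ to the trace of $2(\sigma-K*\chi_{M(z)})$ on the $i$th boundary, viewed as a function of $\theta$.
- Its second derivative in the $\eta_i$ is a sum of multiplication operators and integral operators. Their coefficients depend continuously, in the supremum norm, on $z$ and on $K\in\mathcal C^5$. Thus the Hessian is also continuous as a quadratic form on $L^2$.

For every $r$ near $r_0$, the Taylor expansion of $F$ at $\eta=0$ is
$$F(r,\eta)=E(r)+Q_r(\eta)+O(\|\eta\|_\infty^3),\qquad Q_r(\eta)=2\pi\sum_k\gamma_k(r)|\eta^{(k)}|^2 .\tag{3.1}$$
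To see this, set $h=\chi_{B(r,\eta)}-\chi_{B_r}$, so that
$$F(r,\eta)-E(r)=\int(1-2f_r)h-\int h\,(K*h).$$
Since $\int\eta\,d\theta=0$, the first integral equals $-r^{-1}f_r'(r)\int\eta^2d\theta$ up to cubic terms. By the Jacobi–Anger formula $e^{is\cos\theta}=\sum i^kJ_k(s)e^{ik\theta}$, the second equals $2\pi\sum|\eta^{(k)}|^2\int_0^1tJ_k(rt)^2dt$ up to cubic terms. Lemma 2.1(a) then gives (3.1).

Let $\mathcal L$ be the Fourier multiplier on $Y$ with symbol $\gamma_k(r_0)$. It is a positive multiple of the identity minus a compact operator. It is injective by Lemma 2.1(c), and hence invertible.

**3.2. Estimate of the interaction.** Set
$$\Phi(r,\eta)=\int_{B(r,\eta)}e^{-ix_1}dx,\qquad j=J_1(r_0)>0,\qquad P=2\pi r_0j .$$
We have $\Phi(r,0)=2\pi rJ_1(r)$ and $D_\eta\Phi(r,0)\psi=\int e^{-ir\cos\theta}\psi\,d\theta$. In particular,
$$\Phi(r_0,0)=P,\qquad\partial_r\Phi(r_0,0)=0,\qquad\partial_r^2\Phi(r_0,0)=-P .\tag{3.2}$$

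LEMMA 3.2. *There are numbers $\ell_n=2\pi n+3\pi/4+O(1/n)$ with the following properties. Set $a=P(2\pi^3\ell_n^3)^{-1/2}$ and $z_n=(r_0,0,r_0,0,\ell_n)$. Then, as $n\to\infty$,*
$$a^{-1}I(r_1,\eta_1,r_2,\eta_2,\ell_n+t)\to P^{-1}\mathrm{Re}\big[e^{it}\Phi(r_1,\eta_1)\Phi(r_2,\eta_2)\big].\tag{3.3}$$
*The convergence is locally uniform, together with all the derivatives considered in subsection 3.1. Moreover,*
$$\partial_\ell I(z_n)=0,\qquad\partial_{r_i}I(z_n)=o(a^2).\tag{3.4}$$

*Proof.* The asymptotic expansion of $J_1$ gives, in $\mathcal C^5$ on bounded sets of $x$,
$$K(\ell\mathbf e-x)=(2\pi^3\ell^3)^{-1/2}\big[\cos(\ell-3\pi/4-x_1)+O(1/\ell)\big].$$
This proves (3.3), with error $O(1/n)$, for any $\ell_n$ of the stated form. For two discs of radius $r_0$, the limit is $P\cos t$. Its critical point $t=0$ is nondegenerate, so we can choose $\ell_n$ such that $\partial_\ell I(z_n)=0$.

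For two discs we have exactly
$$I=2\pi r_1r_2\int_0^1J_1(r_1t)J_1(r_2t)J_0(\ell t)\,\frac{dt}t .$$
Hence
$$\partial_{r_i}I(z_n)=2\pi r_0^2\int_0^1H(t)\,tJ_0(\ell_nt)\,dt,\qquad H(t)=\frac{J_0(r_0t)J_1(r_0t)}{t}.$$
The function $H$ is even and entire. We integrate by parts three times, using $(t^{k+1}J_{k+1}(\ell t))'=\ell t^{k+1}J_k(\ell t)$, and bound the remainder with $|J_3(s)|\le Cs^{-1/2}$. This yields
$$\int_0^1H(t)\,tJ_0(\ell t)\,dt=H(1)\frac{J_1(\ell)}\ell-H'(1)\frac{J_2(\ell)}{\ell^2}+O(\ell^{-7/2}).$$
Now $H(1)=0$. Also $J_2(\ell_n)=O(\ell_n^{-3/2})$, because $\cos(\ell_n-5\pi/4)=O(1/n)$. Therefore $\partial_{r_i}I(z_n)=O(\ell_n^{-7/2})$, whereas $a^2$ is of order $\ell_n^{-3}$. $\square$

**3.3. Solution of the rescaled equations.** Write $z=z_n+a(\rho_1,\psi_1,\rho_2,\psi_2,t)$, and consider the map
$$\Psi_n=\big(a^{-1}\nabla_{\eta_i}\mathcal G,\ \ a^{-2}\partial_{r_i}\mathcal G,\ \ a^{-2}\partial_\ell\mathcal G\big)_{i=1,2}.$$
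By (3.1) and Lemma 2.1(a), the function $\partial_rF$ and its first derivative vanish at $(r_0,0)$, and so do $\nabla_\eta F$ and $\partial_r\nabla_\eta F$. Taylor's formula and (3.1)–(3.4) then show that $\Psi_n$ converges in $\mathcal C^1$ on bounded sets. The components of the limit $\Psi$ are
$$2\mathcal L\psi_i-2\Pi\cos(r_0\cos\theta),\tag{3.5}$$
$$2\pi r_0\big(j^2\rho_i^2+2j\rho_i\big)+\frac{\partial}{\partial r}\Big[Q_r(\psi_i)-2\int\cos(r\cos\theta)\,\psi_i\,d\theta\Big]_{r=r_0},\tag{3.6}$$
$$2Pt-2\int\sin(r_0\cos\theta)(\psi_1+\psi_2)\,d\theta .\tag{3.7}$$
The expression (3.6) involves neither $t$ nor the other component, because $\partial_r\Phi(r_0,0)=0$.

The expression (3.5) vanishes for $\psi_1=\psi_2=\psi$, where
$$\psi^{(k)}=\frac{i^kJ_k(r_0)}{\gamma_k(r_0)}\quad\text{for even }k\ne0,\qquad\psi^{(k)}=0\quad\text{otherwise}.$$
This function is $\pi$-periodic, so (3.7) vanishes for $t=0$. The last term of (3.6) then equals $-4\pi\Sigma$, where
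$$\Sigma=\sum_{k=2,4,\dots}\Big(\frac{J_k^2}{\gamma_k}\Big)'(r_0).$$
By Lemma 2.1(d), $\Sigma>0$. Thus (3.6) vanishes for $\rho_1=\rho_2=\rho$, where
$$j\rho+1=\sqrt{1+2\Sigma/r_0}.$$

At this zero the derivative of $\Psi$ is block triangular. Its diagonal blocks are $2\mathcal L$, $4\pi r_0j(j\rho+1)>0$, and $2P>0$, so it is invertible. For large $n$, the inverse function theorem gives a locally unique zero of $\Psi_n$. We obtain a critical point $z^*=z_n+O(a)$ of $\mathcal G$ at which the derivative of the gradient is invertible. By uniqueness, $z^*$ is invariant under the exchange of the two indices and under $\theta\mapsto-\theta$.

We now examine the Hessian of $\mathcal G$ at $z^*$. Since $D\Psi_n\to D\Psi$, its block in the variables $(r_1,r_2,\ell)$ is
$$a\,\big[\mathrm{diag}\big(4\pi r_0j(j\rho+1),\ 4\pi r_0j(j\rho+1),\ 2P\big)+o(1)\big].$$
Its block in $(\eta_1,\eta_2)$ is $2\mathcal L\oplus2\mathcal L+o(1)$ as a form on $L^2$. The mixed blocks are represented by functions of size $O(a)$ in the supremum norm, because $\partial_r\nabla_\eta F(r,0)=0$ and $I$ is $O(a)$ together with its derivatives. Young's inequality absorbs them. For large $n$, the Hessian is therefore bounded below by
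$$c\Big(a\big(\dot r_1^2+\dot r_2^2+\dot\ell^2\big)+\|\dot\eta_1\|_{L^2}^2+\|\dot\eta_2\|_{L^2}^2\Big).\tag{3.8}$$

Two further properties hold for large $n$. First, let $f=K*\chi_{M(z^*)}$. On each of the half-planes $\{\pm x_1\ge0\}$, the function $f$ is $o(1)$-close in $\mathcal C^1$ to the corresponding translate of $f_{r_0}(|\cdot|)$. By Lemma 2.1(b), $f$ is strictly decreasing along rays in a fixed annulus around each center. Outside these annuli it stays away from $1/2$, from above near the centers and from below elsewhere.

Second, let $\ell$ be the last coordinate of $z^*$, and choose $\theta_n\to\pi/4$ with $(\ell/2)\cos\theta_n\in2\pi\mathbb Z$. By symmetry,
$$A_\infty(\theta)=2\int_{B(r_1,\eta_1)}\cos\Big(\frac\ell2\cos\theta-\langle x,e_\theta\rangle\Big)dx .$$
Hence $A_\infty(\theta_n+s/\ell)\to2P\cos(s/\sqrt8)$ in $\mathcal C^2_{\rm loc}$. This gives Proposition 3.1(c).

We now fix $n$ so large that all these conclusions hold.

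**3.4. Extension to finite orders and to measurable competitors.** As $(1/m,\lambda)\to(0,0)$, the gradient of $\mathcal G$ converges in $\mathcal C^1$ near $z^*$. The implicit function theorem provides critical points $z^*=z^*_{m,\lambda}$ that depend continuously on the parameters and have the same symmetries. The description of $f$ just given persists, with $\sigma$ in place of $1/2$, and so does (3.8). Consequently
$$\mathcal G(z)\ge\mathcal G(z^*)+c\,\|z-z^*\|_2^2\qquad\text{for }\|z-z^*\|_\infty\text{ small}.\tag{3.9}$$
Here $\|\cdot\|_2$ measures the $\eta_i$ in $L^2$. All constants are uniform for $(1/m,\lambda)$ near $(0,0)$. We set $M=M(z^*)$.

The equation $\nabla_{\eta_i}\mathcal G=0$ says that the trace of $f$ on the $i$th boundary is a trigonometric polynomial in $\theta$ of degree at most one. Since the radial derivative of $f$ does not vanish there, $\partial M$ is of class $\mathcal C^2$.

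Next, we claim that every set $\Omega$ that is $\mathcal C^1$-close to $M$ is congruent to some $M(z)$ with $\|z-z^*\|_\infty$ small. Let $p_i$ be the geometric median of the component $\Omega_i$, that is, the minimizer of the strictly convex function $p\mapsto\int_{\Omega_i}|x-p|\,dx$. It depends continuously on $\Omega_i$. For a set that is star-shaped about $p$ with radial function $s(\theta)$, the point $p$ is the median if and only if
$$\int s(\theta)^2e_\theta\,d\theta=0 .$$
The medians of the components of $M$ are therefore $\mp\ell\mathbf e/2$. It follows that $\Omega_i$ is a radial graph about $p_i$, and that its squared radial function has no modes $\pm1$. A rigid motion placing $p_1,p_2$ symmetrically on the first axis proves the claim.

For such sets, (3.9) and the bound $|M(z)\triangle M|\le C\|z-z^*\|_2$ give
$$\mathcal E(\Omega)\ge\mathcal E(M)+c\,\Delta_M(\Omega)^2 .\tag{3.10}$$
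In particular, the first variation at $M$ vanishes, so that $f=\sigma$ on $\partial M$. Together with the description of $f$, this proves (a). It also shows that $\partial M$ varies continuously in $\mathcal C^1$ with the parameters.

It remains to prove (b). After a rigid motion we may assume that $\|u-\chi_M\|_{L^1}\le2\delta_0$. Then $K*u$ is uniformly $\mathcal C^1$-close to $f$. For small $\delta_0$, (a) shows that $Tu$ is $\mathcal C^1$-close to $M$, and that
$$|\{|K*u-\sigma|<s\}|\le Cs\qquad\text{for small }s .$$
Let $h=Tu-u$, which is small in $L^1$, and take $s=\|h\|_{L^1}/(2C)$. Since $|h|\le1$, identity (2.2) gives
$$\mathcal E(u)-\mathcal E(Tu)\ge2s\big(\|h\|_{L^1}-Cs\big)=\frac{\|h\|_{L^1}^2}{2C}.$$
We add (3.10) for $Tu$ and use $\Delta_M(u)\le\Delta_M(Tu)+\|h\|_{L^1}$. This proves (b) and completes the proof of Proposition 3.1. $\square$

**4. Construction of clusters.** In this section $m$ is finite, and constants may depend on $m$. Set
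$$\zeta=e^{i\pi/(2m)}=p+iq,\qquad W(r)=r^{1/2}e^{-qr}.$$

**4.1. The bond between two pairs.** As a function of $t^2$, the rational function $k_m=(1+2t^{2m})/(1+t^{2m})^2$ has a double pole at each point $\zeta^{2(2l-1)}$, $l=1,\dots,m$. For $\mathrm{Im}\,\omega>0$, the multipliers $(|\xi|^2-\omega^2)^{-1}$ and $(|\xi|^2-\omega^2)^{-2}$ have the kernels
$$\frac i4H_0^{(1)}(\omega|x|)\qquad\text{and}\qquad-\frac{i|x|}{8\omega}H_1^{(1)}(\omega|x|).$$
We decompose $k_m$ into partial fractions. The terms of slowest decay come from $\omega=\zeta$ and $\omega=-\bar\zeta$, and they are complex conjugates. The asymptotic expansion of the Hankel functions therefore gives
$$K(x)=\mathrm{Re}\big(c_*|x|^{1/2}e^{i\zeta|x|}\big)+O\big(W(|x|)/|x|\big),\qquad c_*\ne0 .\tag{4.1}$$
The same remainder estimate holds after two differentiations.

Let $R_\theta$ be the rotation of angle $\theta$, and define
$$V(r,\theta_1,\theta_2)=\int_M\int_MK\big(r\mathbf e+R_{-\theta_1}x+R_{-\theta_2}y\big)\,dx\,dy .$$
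Since $M=-M$, the interaction $\iint K$ between $x+R_\omega M$ and $x+re_\gamma+R_{\omega'}M$ equals $V(r,\gamma-\omega,\gamma-\omega')$. The function $V$ is symmetric in its two angles. It is also unchanged when both angles change sign.

LEMMA 4.1. *After increasing $m_0$, the following holds for $m_0\le m<\infty$. There are $\lambda_1,c_1,\delta_1>0$ such that, for $|\lambda|\le\lambda_1$ and all large integers $l$, one can find a distance $d=2\pi l/p+O(1)$ and an angle $\phi$ with $\cos\phi,\sin\phi>0.7$ for which*
$$V(d+t,\phi+s,\phi+s')\le V(d,\phi,\phi)-c_1W(d)\,(t^2+s^2+s'^2)\qquad\text{if }|(t,s,s')|\le\delta_1 .\tag{4.2}$$
*All bounds are uniform in $\lambda$.*

*Proof.* Set $A(\theta)=\int_{M_{m,0}}e^{i\zeta\langle x,e_\theta\rangle}dx$. As $m\to\infty$, $A\to A_\infty$ in $\mathcal C^2$. Near the angle of Proposition 3.1(c) we can write $\log A=b+i\zeta\tau$ with real functions $b$ and $\tau$, namely
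$$\tau=\frac{\arg A}{p},\qquad b=\log|A|+q\tau .$$
Then $b\to\log A_\infty$ in $\mathcal C^2$. For large $m$, the function $b$ thus has a nondegenerate local maximum at an angle $\phi_*$ whose sine and cosine exceed $0.7$.

Fix such an $m$, and let $l\to\infty$ and $\lambda\to0$. By (4.1),
$$\frac{V(2\pi l/p+t,\theta_1,\theta_2)}{W(2\pi l/p)}\to\mathrm{Re}\big(c_*e^{i\zeta t}A(\theta_1)A(\theta_2)\big)=e^{b(\theta_1)+b(\theta_2)}\,h\big(t+\tau(\theta_1)+\tau(\theta_2)\big)$$
in $\mathcal C^2_{\rm loc}$, where $h(t)=\mathrm{Re}(c_*e^{i\zeta t})$. This damped cosine has a positive nondegenerate local maximum. Hence the limit has a nondegenerate local maximum with $\theta_1=\theta_2=\phi_*$.

This maximum persists for large $l$ and small $\lambda$, with a uniform bound on the Hessian. Its two angles remain equal, by uniqueness and symmetry. $\square$

We call these distances $d$ *admissible*. They form an unbounded sequence with bounded gaps. Given $d$ and $\phi$, consider the rhombic lattice
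$$x_i=d\,(i_1e_\phi+i_2e_{-\phi}),\qquad i=(i_1,i_2)\in\mathbb Z^2 .$$
Neighbors in $\mathbb Z^2$ are at distance $d$. If every site carries a translate of $M$, all bonds between neighbors are simultaneously at the maximum (4.2). Moreover,
$$|x_i-x_{i'}|\ge0.7\sqrt2\,d\,|i-i'| ,$$
so all other pairs of sites are at distance at least $1.4\,d$.

**4.2. Existence of a minimizer for each connected pattern.**

PROPOSITION 4.2. *Let $m_0\le m<\infty$, $|\lambda|\le\lambda_1$, and $\beta=q/40$. Let $d$ be admissible and large enough, and let $S\subset\mathbb Z^2$ be nonempty and connected, with $\nu=\#S\le e^{\beta d}$. Set $u^0=\sum_{i\in S}\chi_{x_i+M}$. Then $\mathcal E$ has a local minimizer $\Omega_S$, with $\mathcal C^2$ boundary, such that*
$$\|\chi_{\Omega_S}-u^0\|_{L^1}\le e^{-\beta d}.$$
*The set $\Omega_S$ consists of one piece for each $i\in S$. This piece is $o(1)$-close to $x_i+M$ in the $\mathcal C^1$ sense as $d\to\infty$, uniformly in $i$, $S$, and $\lambda$.*

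*Proof.* Choose $R$ such that $\overline M\subset B_{R-1}$, and put $U_i=x_i+B_R$. By (4.1) and Proposition 3.1(a), $K*u^0$ is $o(1)$-close in $\mathcal C^1$ to $f(\cdot-x_i)$ on $U_i$. Outside $\bigcup_{i\in S}U_i$ it is at most $\sigma-c_0/2$.

We minimize $\mathcal E$ over
$$\mathcal N=\{u\in\mathcal U:\ \|u-u^0\|_{L^1}\le\delta\},$$
where $\delta\le\delta_0$ is small and independent of $d$, $S$, and $\lambda$.

1. *Existence.* Split $u\in\mathcal N$ as $u=u'+u''$, where $u'$ is the restriction of $u$ to $\bigcup U_i$. Then $u'\in\mathcal N$, and
$$\mathcal E(u)-\mathcal E(u')=\int u''\,\big(2\sigma-2K*u'-K*u''\big)\ge\big(c_0-3\|K\|_\infty\delta\big)\int u''\ge0 .$$
The elements of $\mathcal N$ supported in $\bigcup U_i$ form a weakly compact subset of $L^2$, on which $\mathcal E$ is weakly continuous. Hence $\mathcal E$ attains its minimum over $\mathcal N$ at some $u=\sum u_i$, with $u_i$ supported in $U_i$.

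2. *Energy comparison.* Set $\Delta_i=\Delta_M(u_i)\le\delta$, and let $g_i:x\mapsto x_i+y_i+R_{\omega_i}x$ attain this distance. The only orientation-preserving rigid motions that leave $M$ invariant are $\pm\mathrm{Id}$. For small $\delta$, we can therefore take $|y_i|+|\omega_i|$ as small as we wish. In particular $g_iM\subset U_i$.

   Consider neighbors $i,i'\in S$, ordered so that $x_{i'}-x_i=de_{\pm\phi}$. Write $x_{i'}+y_{i'}-x_i-y_i=re_\gamma$, and set
$$\epsilon_{ii'}=\big|(r-d,\ \gamma-\omega_i\mp\phi,\ \gamma-\omega_{i'}\mp\phi)\big|\le\delta_1 .$$
By (4.1) and (4.2),
$$\int u_i\,(K*u_{i'})\le V(d,\phi,\phi)-c_1W(d)\,\epsilon_{ii'}^2+CW(d)(\Delta_i+\Delta_{i'}).$$
The interactions between sites that are not neighbors add up to $O(\nu e^{-1.3qd})$, both for $u$ and for $u^0$. Using Proposition 3.1(b) for each $u_i$, we obtain
$$0\ge\mathcal E(u)-\mathcal E(u^0)\ge\sum_i\big(c_0\Delta_i^2-CW(d)\Delta_i\big)+2c_1W(d)\sum_{\text{neighbors}}\epsilon_{ii'}^2-C\nu e^{-1.3qd}.$$
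Young's inequality and the bounds $W(d)^2\le e^{-1.3qd}$ and $W(d)\ge e^{-qd}$ now give
$$\Delta_i,\ \epsilon_{ii'}\le\epsilon:=C\nu^{1/2}e^{-0.15qd}.$$

3. *Rigidity.* For neighbors, $g_i^{-1}g_{i'}$ differs from the translation by $x_{i'}-x_i$ by at most $2\epsilon$ in its angle and $Cd\epsilon$ in its translation part. Apply to $u$ the rigid motion that puts one of the sets $g_iM$ exactly at $x_i+M$, and call the result $\tilde u$.

   Every other site is reached through at most $\nu$ bonds. Its angular error is therefore at most $2\nu\epsilon$, and its positional error is at most $C\nu^2d\epsilon$. Summing over the sites, we find for large $d$
$$\|\tilde u-u^0\|_{L^1}\le C\nu^3d\,\epsilon\le Cd\,e^{(3.5/40-0.15)qd}\le e^{-\beta d}<\delta .$$

Thus $\tilde u$ also minimizes $\mathcal E$ over $\mathcal N$, and it lies in the interior of $\mathcal N$. It is a local minimizer in $\mathcal U$. By (2.2), it is the characteristic function of $\Omega_S=\{K*\tilde u>\sigma\}$. Finally, $K*\tilde u$ is of class $\mathcal C^2$ and is $o(1)$-close in $\mathcal C^1$ to $K*u^0$. The description of $\Omega_S$ follows from Proposition 3.1(a). $\square$

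**5. Application to the regularized problem.** We now prove Theorem 1.2. Take $\lambda=\kappa_m\varepsilon w/\alpha$, which tends to zero with $\varepsilon$. By (2.1), every translate of $\varepsilon\Omega_S$ is a local minimizer of $\mathcal J_\varepsilon$.

**5.1. Contribution of one site.** Let $G$ be the kernel of $(1+(-\Delta)^m)^{-1}$. It decays exponentially, by the same partial fraction argument as for (4.1). Let $\chi_i$ be the characteristic function of the $i$th piece of $\Omega_S$, and set $\varphi_i=\chi_i-G*\chi_i$. Then $|\varphi_i(x)|\le Ce^{-c|x-x_i|}$, and consequently
$$\Big\|\Big(\sum_i\varphi_i\Big)^2-\sum_i\varphi_i^2\Big\|_{L^1}\le C\nu e^{-c'd}.$$
As $d\to\infty$ and $\lambda\to0$, the integral $\int\varphi_i^2$ converges, uniformly in $i$, to
$$\mathcal E_0=\|\chi_{M_{m,0}}-G*\chi_{M_{m,0}}\|_{L^2}^2>0 .$$
After rescaling, each site therefore carries

- an energy $\varepsilon(\mathcal E_0/\kappa_m+o(1))$, concentrated at the scale $\varepsilon$ around the site;
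- a boundary length $\varepsilon(\mathrm{Per}(M_{m,0})+o(1))$;
- an area $O(\varepsilon^2)$.

We set $\vartheta_m=\kappa_m\mathrm{Per}(M_{m,0})/\mathcal E_0$.

**5.2. Prescribing the limit measure.** Weak convergence of finite nonnegative measures is metrizable. By a diagonal argument, it suffices to treat a finite sum $\mu=\sum_lb_l\delta_{p_l}$ with $b_l>0$ and $p_l\in D$.

Choose an admissible $d=\varepsilon^{-1/4}+O(1)$, so that the rescaled lattice has spacing of order $\varepsilon^{3/4}$. Near each $p_l$, select a connected family of $\lfloor\kappa_mb_l/(\varepsilon\mathcal E_0)\rfloor$ sites. It can be placed within a distance $O(\varepsilon^{1/4})$ of $p_l$. Join these families by lattice paths that follow fixed polygonal lines in $D$. The paths use $O(\varepsilon^{-3/4})$ additional sites, which carry a total energy and length $O(\varepsilon^{1/4})$.

The resulting set $S$ is connected, and $\#S=O(1/\varepsilon)\le e^{\beta d}$ for small $\varepsilon$. Proposition 4.2 and subsection 5.1 prove (i).

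**5.3. Counting.** Let $d$ be the smallest admissible distance with $e^{\beta d}\ge\varepsilon^{-2}$, so that $d\le C|\log\varepsilon|$. Put $L=\lfloor c/(\varepsilon d)\rfloor$, with $c$ small enough that a translate of the rescaled box $\{1,\dots,L\}^2$ lies well inside $D$.

Consider the subsets $S$ of this box that contain its first column and all its odd rows. They are connected, they satisfy $L^2/2\le\#S\le e^{\beta d}$, and there are $2^{(L-1)\lfloor L/2\rfloor}$ of them. By subsection 5.1, each gives a local minimizer with $\mathrm{Per}_\varepsilon\ge c\varepsilon L^2$.

Suppose that an isometry $g$ maps $\Omega_S$ onto $\Omega_{S'}$. It maps pieces to pieces, and the barycenter of the $i$th piece is within $Ce^{-\beta d}$ of $x_i$. Two fixed neighboring sites of $S$ are sent to one of at most $4L^2$ ordered pairs of neighbors. This pair and the orientation of $g$ determine $g$ on $\Omega_S$ up to an error $CLe^{-\beta d}=o(1)$, and hence they determine $S'$. Each congruence class therefore contains at most $8L^2$ of our sets. This proves (ii). $\square$

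*Remark 5.1.* The examples extend to $\mathbb R^2\times\mathbb T$, where $\mathbb T$ is a circle of any length: the cylinder $\Omega_S\times\mathbb T$ is a local minimizer of the three-dimensional functional. Indeed, the kernel there is bounded and (2.2) still holds. If $u$ is close to the cylinder in $L^1$, then every horizontal slice of $Tu$ is close to $\Omega_S$ in $L^1$. Since $k_m$ is decreasing, dropping the third frequency can only decrease the energy. Hence
$$\mathcal E(u)\ge\mathcal E(Tu)\ge\int_{\mathbb T}\mathcal E\big(Tu(\cdot,x_3)\big)\,dx_3\ge|\mathbb T|\,\mathcal E(\Omega_S)=\mathcal E(\Omega_S\times\mathbb T).$$

**6. The filter of order one.** We now prove Proposition 1.3. By scaling we may take $\varepsilon=1$, and we set $\lambda=0$. Let $u=\chi_\Omega$ and $y=(1+|\xi|^2)^{-1/2}$. Differentiating
$$\mathcal E(s\Omega)=s^2\int\big(1-k_1(|\xi|/s)\big)|\hat u|^2d\xi$$
gives
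$$\frac{d}{ds}\mathcal E(s\Omega)\Big|_{s=1}=2\int(1-y^2)^2(1-2y^2)\,|\hat u|^2d\xi .\tag{6.1}$$
It suffices to show that this quantity is positive for every $\Omega$.

We start with a one-dimensional gradient bound, in the spirit of Modica's estimate [15]. Let $\chi$ be an integrable characteristic function on $\mathbb R$, and let $v\in H^1(\mathbb R)$ solve $-v''+v=\chi$. The functions $v\pm v'$ are one-sided exponential averages of $\chi$, so they take values in $[0,1]$. Hence $|v'|\le\min(v,1-v)\le|\chi-v|$, and
$$0\le\int\big((\chi-v)^2-v'^2\big)=\int\Big(1-\frac3{1+\tau^2}+\frac2{(1+\tau^2)^2}\Big)|\hat\chi(\tau)|^2d\tau .$$
We apply this inequality to the restrictions of $u$ to all lines of direction $e_\theta$, and then average over $\theta$. The angular means of $(1+\langle\xi,e_\theta\rangle^2)^{-1}$ and of its square are $y$ and $(y+y^3)/2$, respectively. We obtain
$$\int(1-2y+y^3)\,|\hat u|^2d\xi\ge0 .$$
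Finally,
$$(1-y^2)^2(1-2y^2)-(1-2y+y^3)=y(1-y)\Big[2\Big(y^2+\frac y2-1\Big)^2+\frac{y^2}2\Big],$$
which is positive for $0<y<1$. Thus (6.1) is positive. Since dilations are continuous in $L^1$, the proposition follows. $\square$

**7. Conclusion.** For planar filters of sufficiently high order, the consistency theorem of [2] has no counterpart for local minimizers. Sets of size $\varepsilon$ can be stable, and they can be arranged so as to carry any prescribed compactly supported energy distribution. A local optimality test for $\mathcal J_\varepsilon$ therefore certifies nothing about the limit of the energy.

Our results concern the filter posed on the whole plane, with the periodic extension of Remark 5.1. They do not cover the Neumann problem with $m=1$ used in the computations of [2], and we do not claim that the continuation algorithm reaches the sets constructed here. Two questions are left open: the smallest order for which a nonempty bounded local minimizer of $\mathrm{Per}_\varepsilon$ exists in the plane, which is at least two by Proposition 1.3, and the existence of such sets in $\mathbb R^3$.

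**Appendix A. Computations with Bessel functions.** We prove Lemma 2.1. We use the recurrences
$$2J_k'=J_{k-1}-J_{k+1},\qquad\frac{2k}rJ_k=J_{k-1}+J_{k+1},$$
the positivity of $J_k$ on $]0,s_1[$ for $k\ge1$, and the tabulated values $r_0=2.4048\ldots$ and $J_0(s_1)=-0.4027\ldots$

*Proof of* (a). Fourier inversion gives
$$f_r(s)=r\int_0^1J_1(rt)J_0(st)\,dt,\qquad f_r'(s)=-r\int_0^1tJ_1(rt)J_1(st)\,dt .\tag{A.1}$$
Since $J_0'=-J_1$, we get $f_r(r)=(1-J_0(r)^2)/2$. It remains to note that $E'(r)=2\pi r(1-2f_r(r))$.

*Proof of* (b). The first two assertions follow from (a) and (A.1). For the third, recall that
$$(J_0^2+J_1^2)'(s)=-\frac{2J_1(s)^2}s,\qquad\int_0^1tJ_0(st)^2dt=\frac{J_0(s)^2+J_1(s)^2}2 .$$
The first identity shows that $J_0^2+J_1^2$ decreases and that $\int_0^\infty J_1(t)^2\,dt/t=1/2$. For $s\ge s_1$, the Cauchy–Schwarz inequality in (A.1) then gives
$$f_{r_0}(s)^2\le\frac{r_0^2}4\big(J_0(s)^2+J_1(s)^2\big)\le\frac{r_0^2}4J_0(s_1)^2<0.495^2 .$$

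*Proof of* (c). Set $\Gamma_k(r)=r^2\gamma_k(r)=\int_0^rt(J_1^2-J_k^2)\,dt$. Then $\Gamma_{-k}=\Gamma_k$, $\Gamma_1=0$, and $\Gamma_0=-rJ_0J_1$. For $k\ge1$, the recurrences give
$$\Gamma_{k+1}-\Gamma_{k-1}=\int_0^r4kJ_kJ_k'\,dt=2kJ_k(r)^2 .$$
At $r=r_0$ we deduce that $\Gamma_k\ge2J_1^2$ for even $k\ge2$, and that $\Gamma_k\ge4J_2^2$ for odd $k\ge3$.

*Proof of* (d). For $k\ge2$, Bessel's equation gives
$$r\,(J_k'J_2-J_2'J_k)(r)=(k^2-4)\int_0^rJ_kJ_2\,\frac{dt}t ,$$
which is nonnegative at $r=r_0$. At this point $J_2=2J_1/r_0$, and hence
$$\frac{J_k'}{J_k}\ge\frac{J_2'}{J_2}=\frac{r_0}2-\frac2{r_0}.$$
For even $k\ge2$, we also have $\Gamma_k'/\Gamma_k\le r_0J_1^2/(2J_1^2)=r_0/2$. Therefore, at $r=r_0$,
$$\Big(\log\frac{J_k^2}{\gamma_k}\Big)'=\frac2{r_0}+\frac{2J_k'}{J_k}-\frac{\Gamma_k'}{\Gamma_k}\ge\frac{r_0}2-\frac2{r_0}>0 .\qquad\square$$
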